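# Pooling the Primary Channels of a Cognitive Radio Network: Convex Ordering, Delay Bounds and Heavy Traffic

Claude

*Autonomous unpublished manuscript*

**Abstract**—We ask what happens to the secondary users (SUs) of a multi-channel cognitive radio network when the queues of the primary users (PUs) are pooled. The channels are independent and stable, with arbitrary capacities, Poisson PU arrivals and general packet lengths. The SU may use all free capacity, and its traffic is any process independent of the PUs. We prove that merging the channels into one of the same total capacity makes the SU backlog larger in the increasing convex order. This follows from an extremal property of the M/G/1 output among stationary flows with a given mean, peak rate and size-bias bound. We then consider exponential packets that occupy one channel each, where a known approximation replaces $N$ primary M/M/1 queues by an M/M/$N$ queue. It can understate the mean SU queue length only by a load-independent constant. With equally loaded channels near saturation, and an SU taking a fixed fraction $\kappa$ of the spare capacity, the ratio of approximate to true SU delay is of exact order $1+N(1-\kappa)^2$.

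**Index Terms**—Multi-Channel Cognitive Radio Networks, Priority Queues, Pooling, Convex Order, Heavy Traffic.

## I. Introduction

In a cognitive radio network (CRN), the SUs live on the capacity that the PUs leave unused. Their performance depends on how much is left and on how evenly it is spread in time. With $N$ licensed channels, this pattern is generated by $N$ separate queues, which makes exact analysis difficult.

Tadayon and Aïssa [1] obtain a tractable model by aggregating the $N$ primary queues into one, and they justify this step by heavy traffic. Aggregation does not change the mean free capacity. It is therefore natural to ask whether it helps or hurts the SUs, and by how much. The same question arises when licensees actually merge their bands. A work-conservation argument does not answer it: a merged channel holds less total work and less primary work, and the SU backlog is the difference of the two.

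Our first contribution is an answer for Poisson-fed PUs and an SU that can bond the free channels. Merging channels makes the SU backlog larger in the increasing convex order, for all capacities, stable loads and packet-length distributions, and for all SU traffic independent of the PUs (Theorem 2). The tool is a comparison inequality of Sudakov–Fernique type in which the extremal process is the output of an M/G/1 queue (Theorem 1).

Our second contribution concerns the Markov chain of [1], where each packet occupies one channel. There, aggregation is conservative up to an explicit additive constant (Theorem 3). For equal channel loads, we also determine its multiplicative error in primary heavy traffic, up to absolute constants (Theorem 4). This error grows linearly with $N$ when the SU takes a fixed fraction of the spare capacity.

Section II reviews earlier work, and Section III sets up the model. Section IV proves the comparison. Sections V and VI treat the chain of [1], and Section VII treats ON/OFF primaries.

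## II. Literature Review

SU queues in multi-channel CRNs have been studied by fluid and large-deviation methods [2], [3]. The model of [1] represents the PUs by queues rather than ON/OFF sources, and no error bound for its aggregation step is given there. Classical studies of pooling, such as those of Smith and Whitt [4] and Mandelbaum and Reiman [5], concern the customers who are pooled. Our question concerns the traffic that uses what they leave.

Our system can be viewed as a fluid network in which several queues feed one downstream queue. Kella and Whitt [6] solved the tandem case with Lévy input, which has a single upstream queue. Haddad, Mazumdar and Piera [7] compare fluid networks pathwise under changes of routing and service rates. Bonald, Proutière and Roberts [8] study the related idea that flows remain "better than Poisson" inside a network.

Queues in random environments are usually compared through supermodular or directionally convex orders; see Chang, Chao and Pinedo [9] and Ramesan and Baccelli [10]. Those orders require ordered covariances at every lag, which fails here. With exponential packets, the pooled and unpooled PU activities have the same long-run variance but different variances at lag zero, so their covariance functions cross.

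We borrow three ideas. Our test functions are the L-convex functions of Murota [11], which correspond to Hajek's multimodular functions [12] of the increments. They include the functions of maxima used in Gaussian comparisons of Sudakov–Fernique type [13]. Our hypothesis is modeled on Daly's theorem [14]: a nonnegative integer variable $X$ whose size-biased version is stochastically at most $X+1$ is convexly smaller than the Poisson variable of equal mean. That is the closest result we know to Theorem 1. It concerns one variable without a peak constraint and is proved by thinning, whereas we compare whole paths under a peak constraint. Finally, the weights in our interpolation come from the stationary preemptive last-in first-out queue [15].

## III. Model Development

### A. Dedicated and Pooled Networks

Channel $i=1,\dots,N$ has capacity $c_i$. Its PU packets arrive as a Poisson process of rate $\lambda_1^i$ and have i.i.d. positive lengths distributed as $S_i$. The channels are independent, and $\rho_1^i=\lambda_1^i\,\mathbb ES_i<c_i$. Put $c=\sum_i c_i$ and $\rho_1=\sum_i\rho_1^i>0$. Let $S$ be the length of a packet in the superposed stream.

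In the *dedicated* network, each channel is a work-conserving queue for its own PUs. In the *pooled* network, one work-conserving queue of capacity $c$ serves all PUs. All primary queues are stationary, and a star marks quantities of the pooled network.

Let $B(t)$ be the total rate used by the PUs, and let
$$J(t)=\int_0^t\big(c-B(u)\big)\,du,\qquad t\in\mathbb R,$$
be the cumulative free capacity. SU work arrives according to a locally finite random measure $A$, independent of the PUs, and may use all free capacity. The SU backlog is then
$$V(t)=\sup_{u\le t}\big\{A(u,t]-J(t)+J(u)\big\}.\tag{1}$$

We write $V\le_{\rm icx}V'$ if $\mathbb E\varphi(V)\le\mathbb E\varphi(V')$ for every nondecreasing convex $\varphi:[0,\infty)\to[0,\infty)$.

### B. A Size-Bias Property

A *usage process* is a bounded, nonnegative, stationary process $B$ whose paths are left-continuous step functions with finitely many jumps on bounded intervals. Put
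$$U(t)=\int_{-t}^0B(u)\,du,\qquad t\ge0.$$
Let $\hat U$ have the law of the path $U$ under the biased probability $B(0)\,d\mathbb P/\mathbb EB(0)$. Let $S^e$ denote a residual packet length, with density $\mathbb P(S>u)/\mathbb ES$.

We call $B$ *$S$-bounded* if $\hat U$, $U$ and $S^e$ can be coupled so that $S^e$ is independent of $U$ and
$$\hat U(t)\le U(t)+S^e\qquad\text{for all }t\ge0.\tag{2}$$
Informally, seeing activity now adds at most one residual packet to the past usage.

**Lemma 1.** *The usage process of the dedicated network is $S$-bounded.*

*Proof.* Consider first one channel with positive load. Its usage is a stationary alternating renewal process, so its law is invariant under time reversal. We may thus check (2) in forward time.

Let $W$ be the workload at time zero. Let $h_i(t)$ be the capacity that would be unused in $(0,t]$ if the queue started empty. Then $W$ and $h_i$ are independent, and the work served in $(0,t]$ is
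$$c_it-\big(h_i(t)-W\big)^+.$$
By the Pollaczek–Khinchine formula, $W$ is a geometric sum of copies of $S_i^e$. Hence $W$ conditioned on $W>0$ is distributed as $W+S_i^e$, with independent terms. Adding $S_i^e$ to $W$ increases the work served by at most $S_i^e$, which gives (2).

Biasing by the total usage amounts to choosing channel $i$ with probability $\rho_1^i/\rho_1$ and biasing that channel alone. The mixture of the $S_i^e$ with these weights is $S^e$. ∎

## IV. Network Comparison

### A. Extremality of the Pooled Channel

Call $\Phi:\mathbb R^{n+1}\to\mathbb R$ *admissible* if it is continuous, is unchanged when the same constant is added to all coordinates, and is submodular:
$$\Phi(z\vee z')+\Phi(z\wedge z')\le\Phi(z)+\Phi(z').$$

**Theorem 1.** *Let $0<\mathbb ES<\infty$, and let $B$ be any $S$-bounded usage process with values in $[0,c]$ and mean $\rho_1\in(0,c)$. Let $B^*$ be the usage process of the stationary M/G/1 queue with capacity $c$, packet length $S$ and load $\rho_1$. For all $t_0<\dots<t_n$ and all admissible $\Phi$,*
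$$\mathbb E\Phi\big(J(t_0),\dots,J(t_n)\big)\le\mathbb E\Phi\big(J^*(t_0),\dots,J^*(t_n)\big).\tag{3}$$

*Proof.* We join the past of $B$ to the future of the M/G/1 queue at a time $s$, and then move $s$ across the observation window.

Rescale work so that $c=1$, and put $\lambda=\rho_1/\mathbb ES$. Convolution with a smooth compactly supported density preserves admissibility, and the increments in (3) are bounded. We may therefore assume that $\Phi$ is smooth.

*Step 1: the weights.* Define a measure $m$ on $[0,\infty)^2$ by
$$\int\phi\,dm=\lambda\,\mathbb E\int_0^S\phi(u,S-u)\,du.$$
It has mass $\rho_1<1$, and each marginal is $\rho_1$ times the law of $S^e$. Put $M=\sum_{k\ge0}m^{*k}$. Then $M$ is finite, and $M-M*m$ is the unit mass at the origin. Each marginal of $(1-\rho_1)M$ is the Pollaczek–Khinchine workload law.

*Step 2: the interpolation.* Put $g(t)=t-U(t)$, which is nondecreasing. Independently of $B$, let $h(t)$ be the idle time in $(0,t]$ of the M/G/1 queue started empty. If it starts with workload $y$, its idle time is $(h(t)-y)^+$. For $x,y\ge0$, define $\Psi(s,s',x,y)=\Phi(z)$, where
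$$z_k=\begin{cases}-\big(g(s-t_k)-x\big)^+,&t_k<s,\\[2pt] \big(h(t_k-s')-y\big)^+,&t_k\ge s.\end{cases}\tag{4}$$
We use this for $s'=s$ and, when $s\notin\{t_k\}$, for $s'$ near $s$. To define left derivatives at $y=0$, we also use (4) for slightly negative $y$. Set
$$e=\mathbb E\Psi,\qquad f=\mathbb E\big[(1-B(0))\Psi\big],$$
and, displaying only the argument $x$,
$$R(x)=e(x)-\rho_1\mathbb E\,e(x+S^e)=e(x)-\lambda\,\mathbb E\int_0^Se(x+u)\,du.$$
The interpolating function is
$$\Gamma(s)=\int R(s,s,x,y)\,M(dx,dy).$$
It is Lipschitz, because $g$ and $h$ are Lipschitz and vanish at zero.

If $s<t_0$, then $e$ does not depend on $x$, so $R=(1-\rho_1)e$. The M/G/1 queue then starts at time $s$ with its stationary workload, and $\Gamma(s)$ equals the right side of (3).

If $s>t_n$, then $e$ does not depend on $y$, so
$$\Gamma(s)=\int e\,d(M-M*m)=e(s,s,0,0).$$
By stationarity, this is the left side of (3). It remains to show that $\Gamma$ is nonincreasing.

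*Step 3: three identities.* Fix $s'=s\notin\{t_k\}$. Below, $\partial_x$ is a right derivative, while $\partial_s$, $\partial_{s'}$ and $\partial_y$ are left derivatives.

The paths $g$ and $h$ are piecewise linear, and $(s,x)$ and $(s',y)$ act on different coordinates of the smooth function $\Phi$. These derivatives therefore exist pathwise, and they add when one variable from each pair moves. They are bounded, so they commute with all our integrals. Define
$$\mathcal L_xf=\partial_xf-\lambda\,\mathbb E[f(x+S,y)-f(x,y)],$$
$$\mathcal L_yf=\partial_yf-\lambda\,\mathbb E[f(x,y+S)-f(x,y)].$$

First, the path $g(\eta+\cdot)-g(\eta)$ has the law of $g$. Substituting it in (4) gives, for small $\eta>0$,
$$e(s-\eta,s',x,y)=\mathbb E\Psi\big(s,s',x+g(\eta),y\big).$$
Since $g(\eta)/\eta\to1-B(0)$, we get $\partial_se=-\partial_xf$. The second expression for $R$ then yields
$$\partial_sR=-\mathcal L_xf.\tag{5}$$

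Second, condition on the arrivals to the M/G/1 queue in $(s'-\eta,s']$. Displaying only $s'$ and $y$,
$$f(s'-\eta,y)=(1-\lambda\eta)f(s',y-\eta)+\lambda\eta\,\mathbb Ef(s',y+S)+o(\eta).$$
Hence
$$\partial_{s'}f=\mathcal L_yf.\tag{6}$$

Third, on the event $B(0)<1$ we have $g(t)>0$ for all $t>0$. On this event, at $x=y=0$,
$$\partial_x\Psi=\sum_{t_k<s}\Phi_k,\qquad\partial_y\Psi=-\sum_{t_k>s}\Phi_k,$$
where $\Phi_k=\partial\Phi/\partial z_k$. Translation invariance gives $\sum_k\Phi_k=0$, so
$$(\partial_xf-\partial_yf)(0,0)=0.\tag{7}$$

*Step 4: cancellation.* Put $\chi=\partial_xf-\partial_yf$. Integrating along the segment from $(x,y+S)$ to $(x+S,y)$ gives
$$\int\chi(x+u,y+v)\,m(du,dv)=\lambda\,\mathbb E[f(x+S,y)-f(x,y+S)].$$
With (7), this shows that
$$\int(\mathcal L_xf-\mathcal L_yf)\,dM=\int\chi\,d(M-M*m)=\chi(0,0)=0.$$
By (5) and (6), the left derivative of $\Gamma$ is therefore
$$\int(\partial_sR+\partial_{s'}R)\,dM=-\int\partial_{s'}(f-R)\,dM.\tag{8}$$

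*Step 5: the sign.* Take the coupling (2), independent of $h$, and put $\hat g(t)=t-\hat U(t)$, so that $\hat g\ge g-S^e$. For $t_k<s$, let
$$p_k=-\big(g(s-t_k)-S^e-x\big)^+,\qquad\hat p_k=-\big(\hat g(s-t_k)-x\big)^+.$$
Then $p\ge\hat p$. If $q$ denotes the remaining coordinates in (4), the definitions give
$$f-R=\rho_1\,\mathbb E\big[\Phi(p,q)-\Phi(\hat p,q)\big].$$
By submodularity, the bracket is nonincreasing in $q$. Each coordinate of $q$ is nonincreasing in $s'$. Hence $\partial_{s'}(f-R)\ge0$.

By (8), the Lipschitz function $\Gamma$ has a nonpositive left derivative outside a finite set. It is thus nonincreasing. ∎

### B. Secondary Backlog and Delay

**Theorem 2.** *In the model of Section III-A,*
$$V(t)\le_{\rm icx}V^*(t)\qquad\text{for every }t,$$
*and this also holds conditionally on $A$. If $A$ is stationary and ergodic with rate $\rho_2\in(0,c-\rho_1)$, and SU work is served in order of arrival, then the delay of a typical SU bit satisfies $T\le_{\rm icx}T^*$. Both conclusions also hold when only a subset of the channels is pooled.*

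*Proof.* Condition on $A$, and take $t_0<\dots<t_n=t$. For nondecreasing convex $\varphi$, put
$$\ell(z)=\max_k\{A(t_k,t]+z_k\},\qquad\Phi(z)=\varphi\big(\ell(z)-z_n\big).$$
We have $\ell(z\vee z')=\ell(z)\vee\ell(z')$ and $\ell(z\wedge z')\le\ell(z)\wedge\ell(z')$. The function $\varphi(\ell-z_n)$ is nondecreasing in $\ell$, and it is submodular in $(\ell,z_n)$ by convexity. So $\Phi$ is admissible.

Apply Lemma 1 and Theorem 1, and let the grids increase to a dense subset of $(-\infty,t]$. The expression in braces in (1) is right-continuous in $u$, so monotone convergence proves the first claim.

For $d\ge0$, the SU work present at time zero that arrived by time $-d$ is $(V(0)-A(-d,0])^+$. By Little's law, its mean is $\rho_2\,\mathbb E(T-d)^+$. Given $A$, it is a nondecreasing convex function of $V(0)$. Thus $\mathbb E(T-d)^+\le\mathbb E(T^*-d)^+$ for all $d\ge0$, which is the second claim.

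To pool a subset, condition also on the other channels. This adds a fixed vector to the argument of $\Phi$, which preserves admissibility. ∎

## V. Network Synthesis

We now turn to the setting of [1] and ask whether a delay target checked on an aggregated model is met in the true network. All channels have unit capacity, and PU lengths are exponential with rate $\mu_1$. There is one SU queue, the tagged queue of [1]. It has Poisson arrivals of rate $\lambda_2>0$ and exponential lengths of rate $\mu_2$. Put $\rho_2=\lambda_2/\mu_2$ and $\rho=\rho_1+\rho_2$.

Each packet now occupies one channel. With $Y$ SU packets and $I$ channels free of PUs, SU departures occur at rate $\mu_2\min(Y,I)$. In the *original* model, the PUs form $N$ separate M/M/1 queues. In the *decoupled* model, which is the chain analyzed in [1], they form one M/M/$N$ queue.

Let $Y^{\rm o},Y^{\rm d}$ be the stationary SU queue lengths, including packets in service, and let $D^{\rm o},D^{\rm d}$ be the mean total SU delays. Define
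$$D^*=\frac1{N-\rho}\left(\frac1{\mu_2}+\frac{\rho_1}{\mu_1(N-\rho_1)}\right).\tag{9}$$

**Theorem 3.** *If all $\rho_1^i<1$ and $\rho<N$, then*
$$D^{\rm o}\le D^*+\frac{N-1}{\lambda_2},\tag{10}$$
$$-\frac{N-1}{\mu_1}\le\rho_2\,(D^{\rm d}-D^*)\le\frac{N-1}{\min(\mu_1,\mu_2)}.\tag{11}$$
*In particular, $\mathbb EY^{\rm o}\le\mathbb EY^{\rm d}+(N-1)(1+\mu_2/\mu_1)$.*

*Proof.* Put $a_j=\rho_j/\mu_j$. In the pooled network of Section III, both the total work and the PU work are M/G/1 workloads. Subtracting their means gives
$$\mathbb EV^*=\frac{a_1+a_2}{N-\rho}-\frac{a_1}{N-\rho_1}=\rho_2D^*.\tag{12}$$

Let $Y^{\rm b}$ be the SU queue length in the dedicated network when the head-of-line packet uses all free channels. By memorylessness, $\mathbb EY^{\rm b}=\mu_2\mathbb EV$, which is finite by Theorem 2.

Start $Y^{\rm b}$ and $Y^{\rm o}$ empty. Give them the same PUs, the same arrivals and the same potential departures, which occur at rate $\mu_2I$. The first queue uses every potential departure when it is nonempty. The second uses each with probability $\min(Y^{\rm o},I)/I$.

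The difference $Y^{\rm o}-Y^{\rm b}$ can fall only when $Y^{\rm b}=0<Y^{\rm o}$. It can rise only when $Y^{\rm b}\ge1$ and $Y^{\rm o}\le N-1$. It therefore stays in $[0,N-1]$, and in steady state
$$\mu_2\mathbb EV\le\mathbb EY^{\rm o}\le\mu_2\mathbb EV+N-1.\tag{13}$$
Theorem 2, (12) and Little's law now give (10).

For the decoupled chain we use a standard drift calculation. Let $X$ be the number of PU packets, and put
$$L=\frac X{\mu_1}+\frac{Y^{\rm d}}{\mu_2},\qquad K=\min(X+Y^{\rm d},N).$$
The process $L$ has bounded jumps and jump rates, and its drift is $\rho-N<0$ outside a finite set. Hence the chain is positive recurrent and has all moments.

The mean number of class-$j$ packets in service is $\rho_j$, so the zero mean drift of $L^2$ gives $\mathbb E[L(K-\rho)]=a_1+a_2$. Equivalently,
$$\mathbb EL=\frac{a_1+a_2}{N-\rho}+\frac{\mathbb E[L(N-K)]}{\mathbb E[N-K]}.$$
The last term lies between $0$ and $(N-1)/\min(\mu_1,\mu_2)$. The same calculation for the PUs alone places $\mathbb EX/\mu_1-a_1/(N-\rho_1)$ between $0$ and $(N-1)/\mu_1$. Subtracting proves (11). The final assertion follows from (10) and (11). ∎

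A mean-delay target $Th$ is thus met in the original model whenever $D^*+(N-1)/\lambda_2\le Th$. This test does not require knowing how the PU load is divided among the stable channels.

## VI. Heavy-Traffic Regime

The accuracy of aggregation depends on which class causes the heavy traffic. Suppose first that the PU loads are fixed and $\rho_2\uparrow N-\rho_1$. The dedicated network holds at least as much total work as the pooled one, so $\mathbb EV^*-\mathbb EV$ lies between zero and the mean dedicated PU work. By (11)–(13), $D^{\rm d}/D^{\rm o}\to1$, in agreement with [1]. The outcome differs when the PUs approach saturation.

**Theorem 4.** *In the model of Section V, let every channel have PU load $r$, and let $\rho_2=\kappa N(1-r)$. There is an absolute constant $C$ with the following property. For every $N\ge1$, $\kappa\in(0,1)$ and $\mu_1,\mu_2>0$, and all $r$ sufficiently close to $1$ (depending on these parameters),*
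$$\frac{1+N(1-\kappa)^2}{C}\le\frac{D^{\rm d}}{D^{\rm o}}\le C\big(1+N(1-\kappa)^2\big).$$

The proof occupies the rest of this section. The letter $C$ denotes absolute constants, and $\asymp$ means equality up to such constants. An $O(1)$ term stays bounded as $r\uparrow1$ with the other parameters fixed.

### A. Reduction to Constant-Rate Traffic

Rescale time so that $\mu_1=1$, and put
$$\delta=1-r,\qquad\Delta=N\delta,\qquad\varepsilon=1-\kappa.$$
Let $g_i(t)$ be the idle time of channel $i$ in $(-t,0]$, and let $Z(t)=\Delta t-\sum_ig_i(t)$. An SU with constant arrival rate $\kappa\Delta$ has mean backlog
$$w_N(\kappa)=\mathbb E\sup_{t\ge0}\{Z(t)-\varepsilon\Delta t\}.$$

Jensen's inequality gives $\mathbb EV\ge w_N(\kappa)$. With $\kappa'=\kappa(1+\varepsilon/2)$, we also have
$$\mathbb EV\le w_N(\kappa')+\mathbb E\sup_{t\ge0}\{A(-t,0]-\kappa'\Delta t\}=w_N(\kappa')+\frac2{\varepsilon\mu_2}.$$
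Here $\kappa'\asymp\kappa$ and $1-\kappa'\asymp\varepsilon$. By (9), (11) and (13),
$$\rho_2D^{\rm d}=\frac\kappa{\varepsilon\delta}+O(1),\qquad\rho_2D^{\rm o}=\mathbb EV+O(1).$$
It therefore suffices to prove that, for small $\delta$,
$$w_N(\kappa)\asymp\frac{\kappa}{\varepsilon\delta\,(1+N\varepsilon^2)}.\tag{14}$$

### B. Single-Channel Estimates

As in Lemma 1, $g_i(t)$ is distributed as $(h_i(t)-W)^+$. The workload $W$ has an atom $\delta$ at zero and a density at most $\delta$ elsewhere. Also, $h_i(t)$ is the maximum over $u\le t$ of $u$ minus the work arriving in $(0,u]$. Doob's inequality gives
$$\mathbb Eh_i(t)\le\delta t+2\sqrt{2t}\le5\sqrt t\qquad(t\le4/\delta^2).$$
It follows that
$$\mathbb P(g_i(t)>0)\le\delta\big(1+\mathbb Eh_i(t)\big)\le6\delta\sqrt t\qquad(1\le t\le4/\delta^2).\tag{15}$$
Write $g_i(t)^k$ as an integral over $k$ ordered idle instants, and apply the Markov property at each. This gives
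$$\mathbb Eg_i(t)^k\le k!\,\delta t\,(5\sqrt t)^{k-1}\qquad(t\le4/\delta^2).\tag{16}$$

We also need
$$\mathbb E\exp\{\theta(\delta t-g_i(t))\}\le\exp(5\theta^2\delta t^{3/2})\qquad(\theta,t\ge0).\tag{17}$$
For $t\le4/\delta^2$, this follows from (16) and the bound $e^{-u}\le1-u+u^2/2$ for $u\ge0$. For $\theta\sqrt t\ge1$, it follows from $g_i\ge0$.

In the remaining case, $\delta\sqrt t>2$ and $\theta<1/2$. Put $U(t)=t-g_i(t)$. Reversibility and (2) give
$$\frac d{dt}\mathbb Ee^{\theta U(t)}=\theta r\,\mathbb Ee^{\theta\hat U(t)}\le\frac{\theta r}{1-\theta}\,\mathbb Ee^{\theta U(t)}.$$
So the logarithm of the left side of (17) is at most $2\theta^2t\le\theta^2\delta t^{3/2}$, as required.

### C. Upper Bound

By (17) and independence, $\mathbb P(Z(t)>x)\le\exp\{-x^2/(20\Delta t^{3/2})\}$ for $x\ge0$. Put $\bar Z(t)=\max_{u\le t}Z(u)$.

At a dyadic point of $[0,t]$, the value of $Z$ is a sum of increments over dyadic intervals, at most one of each length $2^{-j}t$. If all increments at level $j$ are at most $2^{-j/2}x/4$, for every $j\ge0$, then $\bar Z(t)\le x$. Since $Z$ has stationary increments,
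$$\mathbb P(\bar Z(t)>x)\le\sum_{j\ge0}2^j\exp\left(-\frac{2^{j/2}x^2}{320\,\Delta t^{3/2}}\right).$$
Integrating this bound over $x\ge(\Delta t^{3/2})^{1/2}$ gives $\mathbb E\bar Z(t)^8\le C(\Delta t^{3/2})^4$.

Set $\tau=(\Delta\varepsilon^2)^{-2}$ and $\xi=1/(\Delta\varepsilon^3)$, so that $\varepsilon\Delta\tau=\xi$ and $\Delta\tau^{3/2}=\xi^2$. Split the time axis at the points $2^k\tau$, and use $(u-a)^+\le u^8/a^7$:
$$w_N(\kappa)\le\mathbb E\bar Z(\tau)+\sum_{k\ge0}\mathbb E\big(\bar Z(2^{k+1}\tau)-2^k\xi\big)^+\le C\xi+C\xi\sum_{k\ge0}2^{-k}.$$
The function $w_N$ is convex and vanishes at zero, so $w_N(\kappa)\le2\kappa\,w_N(1/2)$ for $\kappa\le1/2$. Hence $w_N(\kappa)\le C\kappa/(\Delta\varepsilon^3)$ for all $\kappa$.

Theorem 2, applied to constant-rate SU traffic, also gives
$$w_N(\kappa)\le\frac{Nr}{\varepsilon\Delta}-\frac{Nr}{\Delta}\le\frac\kappa{\varepsilon\delta}.$$
The smaller of these two estimates is the upper bound in (14).

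### D. Lower Bound

Take $\delta$ so small that $\Delta\le1/12$, and consider times with
$$\frac1{12\Delta}\le\sqrt t\le\frac1{12\delta}.\tag{18}$$
At the left endpoint, (15) shows that all $g_i(t)$ vanish with probability at least $1/2$. Therefore
$$w_N(\kappa)\ge\frac{\kappa\Delta t}2=\frac{\kappa}{288\,\Delta}.\tag{19}$$

Throughout (18), $\pi=\mathbb P(g_i(t)>0)\le6\delta\sqrt t\le1/2$. By the Cauchy–Schwarz inequality,
$$\operatorname{Var}g_i(t)\ge(\delta t)^2\left(\frac1\pi-1\right)\ge\frac{\delta t^{3/2}}{12}.$$
Thus $\sigma^2=\mathbb EZ(t)^2\ge\Delta t^{3/2}/12$. By (16) and (18),
$$\mathbb EZ(t)^4\le3\sigma^4+C\Delta t^{5/2}\le C\sigma^4.$$
Since $Z(t)$ is centered, Hölder's inequality gives
$$\mathbb EZ(t)^+\ge\frac{\sigma^3}{2\sqrt{\mathbb EZ(t)^4}}\ge b\sqrt\Delta\,t^{3/4}$$
for an absolute constant $b\in(0,1/2]$.

Put $\varepsilon_0=\sqrt3\,b$. The choice $\sqrt t=b^2/(4\Delta\varepsilon^2)$ satisfies (18) when $\varepsilon^2\le\varepsilon_0^2\le N\varepsilon^2$. In that range,
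$$w_N(\kappa)\ge\mathbb EZ(t)^+-\varepsilon\Delta t\ge\frac{b^4}{16\,\Delta\varepsilon^3},\tag{20}$$
which gives the lower bound in (14). For $\varepsilon>\varepsilon_0$, that bound follows from (19).

Finally, suppose that $N\varepsilon^2<\varepsilon_0^2$. Choose an integer $k$ with $\varepsilon_0^2\le kN\varepsilon^2\le2\varepsilon_0^2$. Split each channel into $k$ channels of capacity $1/k$ and PU arrival rate $r/k$. By Theorem 2, this cannot increase the mean SU backlog. After time is sped up by the factor $k$, the split network has $kN$ unit channels with the same $r$ and $\kappa$. For small $\delta$, (20) then gives
$$w_N(\kappa)\ge w_{kN}(\kappa)\ge\frac{b^4}{32\,\varepsilon_0^2\,\varepsilon\delta}.$$
This proves (14) and Theorem 4. ∎

## VII. Model Refinement

A footnote in [1] asserts that exponential ON/OFF sources understate PU activity. Theorem 1 gives this a precise form for an SU as in Section III-A.

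Replace a unit-capacity M/M/1 channel, with arrival rate $\lambda$ and service rate $\mu>\lambda$, by the Markov ON/OFF source with the same mean busy and idle periods. This source redraws its state at rate $\mu$, choosing ON with probability $\lambda/\mu$.

Suppose it is ON at time zero. Looking backward, it stays ON until the last redraw, at an exponential distance $E$ of rate $\mu$. It then follows an independent stationary path, with cumulative usage $U'$. Hence
$$\hat U(t)=\min(t,E)+U'\big((t-E)^+\big)\le E+U'(t).$$
Since $E$ is distributed as $S^e$, condition (2) holds. Apply Theorem 1 one channel at a time, as in the proof of Theorem 2. For exponential PU packets, we obtain
$$V^{\rm ON/OFF}(t)\le_{\rm icx}V(t)\le_{\rm icx}V^*(t).$$
The ON/OFF model and the pooled model thus bound the true SU backlog from opposite sides.

## VIII. Conclusion

For independent Poisson-fed primary channels and an independent SU that can use all free capacity, pooling makes the SU backlog larger in the increasing convex order. The reason is an extremal property of the M/G/1 output, which needs only stationarity, a peak-rate limit and the size-bias bound (2).

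For the one-channel-per-packet chain of [1], aggregation is conservative up to $(N-1)(1+\mu_2/\mu_1)$ packets. With equal loads in primary heavy traffic, it changes the SU delay by a factor of order $1+N(1-\kappa)^2$. We have not proved that the additive constant can be removed, so the exact inequality $D^{\rm o}\le D^{\rm d}$ at all loads remains open.

## References

[1] N. Tadayon and S. Aïssa, "Multi-channel cognitive radio networks: Modeling, analysis and synthesis," arXiv:1401.6736, 2014.

[2] S. Wang, J. Zhang and L. Tong, "Delay analysis for cognitive radio networks with random access: A fluid queue view," *Proc. IEEE INFOCOM*, 2010.

[3] A. Laourine, S. Chen and L. Tong, "Queuing analysis in multichannel cognitive spectrum access: A large deviation approach," *Proc. IEEE INFOCOM*, 2010.

[4] D. R. Smith and W. Whitt, "Resource sharing for efficiency in traffic systems," *Bell Syst. Tech. J.*, vol. 60, 1981.

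[5] A. Mandelbaum and M. I. Reiman, "On pooling in queueing networks," *Management Sci.*, vol. 44, 1998.

[6] O. Kella and W. Whitt, "A tandem fluid network with Lévy input," in *Queueing and Related Models*, Oxford Univ. Press, 1992.

[7] J.-P. Haddad, R. R. Mazumdar and F. J. Piera, "Pathwise comparison results for stochastic fluid networks," *Queueing Syst.*, vol. 66, 2010.

[8] T. Bonald, A. Proutière and J. W. Roberts, "Statistical performance guarantees for streaming flows using expedited forwarding," *Proc. IEEE INFOCOM*, 2001.

[9] C.-S. Chang, X. Chao and M. Pinedo, "Monotonicity results for queues with doubly stochastic Poisson arrivals: Ross's conjecture," *Adv. Appl. Probab.*, vol. 23, 1991.

[10] N. S. Ramesan and F. Baccelli, "How wireless queues benefit from motion: An analysis of the continuum between zero and infinite mobility," arXiv:2010.11749, 2020.

[11] K. Murota, *Discrete Convex Analysis*, SIAM, 2003.

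[12] B. Hajek, "Extremal splittings of point processes," *Math. Oper. Res.*, vol. 10, 1985.

[13] R. A. Vitale, "Some comparisons for Gaussian processes," *Proc. Amer. Math. Soc.*, vol. 128, 2000.

[14] F. Daly, "Negative dependence and stochastic orderings," arXiv:1504.06493, 2015.

[15] F. P. Kelly, *Reversibility and Stochastic Networks*, Wiley, 1979.
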